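# Universal Spectral Graph Embeddings Have No Computably Bounded Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal graph embedding applies one fixed encoder to graphs of every size. A basic example filters Gaussian node features by a polynomial $p$ of the Laplacian and pools the result. In expectation it returns the average of $p$ over the eigenvalues. We ask whether one can decode it, in the weak sense of finding some graph with nearly the same embedding. We show that every local optimization problem on finite labeled permutation actions equals the problem of minimizing one such average over all finite graphs. Combined with the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick, this makes linear inequalities between spectral moments undecidable. We then construct a *single* integer polynomial whose infimum over graphs is an uncomputable real number. For this fixed scalar embedding, the size of graph needed to decode within error $\varepsilon$ has no computable bound. We also obtain a unimodular random graph whose spectral moments cannot be approximated by finite graphs. All results hold for both the Laplacian and the adjacency matrix.

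## 1 Introduction

Pretrained embeddings are useful because one encoder serves many datasets. For graphs, this means one network with a fixed output dimension, applied to inputs of all sizes. Verma and Zhang [21] proposed such a model, DUGNN. When a graph has no node features, DUGNN draws Gaussian ones, filters them by a function of the Laplacian, aggregates their moments and pools over the nodes. Its authors single out the decoder, which should recover a graph from the pooled vector, as the main obstacle. They work around it by predicting edges from node states and kernel values from the pooled vector.

A short vector of finite precision cannot determine a large graph. One can still ask for *some* graph whose embedding is close to the given vector. We study this question for the simplest size-normalized encoder of this kind, which has one Gaussian channel, one polynomial filter and quadratic mean pooling. Its expected output depends only on the eigenvalue distribution. Decoding it is therefore an inverse spectral problem: which spectral moments can a finite graph have?

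It is known that optimizing neighborhood statistics over finite graphs is undecidable [5, 6]. Two difficulties separate that result from our question. First, the spectrum carries much less information. The first $h$ moments are just $h$ weighted counts of closed walks, in a graph with no labels and no promised structure. Second, a universal encoder is fixed, whereas the tests in [5, 6] grow with the Turing machine they encode.

**The contributions of this paper are as follows.**

- We prove that spectral embeddings express every local optimization problem exactly. It follows that linear inequalities between spectral moments of graphs are undecidable.
- We construct one fixed filter whose range has an uncomputable endpoint. No decoder for it has a computable bound on its output size.
- We show that the Aldous–Lyons conjecture fails already at the level of spectral measures.

## 2 Related Work

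**Graph Encoders and Decoders:** Deterministic message passing is bounded by the Weisfeiler–Leman (WL) test, whose invariant can be inverted efficiently [13, 17]. Random node features make message passing universal on graphs of bounded size [1]. Eigenvalue distributions are widely used to compare graphs of different sizes [8, 20]. Exact spectra behave quite differently from normalized moments: Xiang [22] shows that almost all graphs are determined by their generalized spectrum.

**Graph Limits and Undecidability:** Hatami and Norine [11] proved that linear inequalities between homomorphism densities are undecidable. Csóka [7] proved an undecidability result for limits of sparse graphs. Bowen, Chapman, Lubotzky and Vidick [5, 6] refuted the Aldous–Lyons conjecture [2], which says that every unimodular random graph is a limit of finite graphs.

Alon observed that the $r$-neighborhood statistics of a bounded-degree graph can be matched within $\varepsilon$ by a graph of bounded size (see [15]). Lyons, Terlov and Vidnyánszky [16] deduced from [5, 6] that no such bound is computable from $(r,\varepsilon)$. This is the closest earlier result. We fix $r$ and replace the full neighborhood statistics by one spectral number. On the positive side, Harangi [10] described the possible third and fourth spectral moments of regular graphs, and showed that unimodular graphs add no further pairs.

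**Trace Formulas and Tilings:** Lemma 3 is a discrete form of the scattering trace formula for metric graphs [14], which we derive from the Ihara–Bass identities [3, 19]. The idea of reading a graph from generic edge lengths is due to Gutkin and Smilansky [9]. Here the lengths are not promised, so the spectrum must also force them. We take from [5] the device of storing bits in signed permutations. The proof of Theorem 3 borrows space-time diagrams and levels of geometrically decreasing density from tiling theory [12, 18].

## 3 Spectral Graph Embedding Model

**Basic Setup and Notations:** Graphs are finite and simple unless stated otherwise. A graph has $N\ge1$ vertices, adjacency matrix $A$, degree matrix $D$ and Laplacian $L=D-A$. It is *subcubic* if all degrees are at most 3. Throughout, $M$ is one fixed choice of $L$ or $A$. We write $F(S)$ for the free group on $S$. Permutations act on the right, and $[\cdot]$ denotes an indicator.

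### 3.1 Gaussian Input Layer

For $\xi\sim\mathcal N(0,I_N)$ and a polynomial $p$, the encoder outputs $\frac1N\sum_v \xi_v\,(p(M)\xi)_v$. Its mean is the *spectral embedding*

$$z_p(G)=\frac1N\operatorname{tr}p(M)=\frac1N\sum_{i=1}^N p(\lambda_i).$$

Its variance is $2N^{-2}\operatorname{tr}p(M)^2$, which is $O_p(1/N)$ on subcubic graphs. We therefore work with $z_p$. We put $\alpha(p)=\inf_G z_p(G)$, where the infimum is over all graphs, with no degree bound.

### 3.2 Universal Graph Encoder

A *local problem* $\Phi$ consists of a finite set $S$, a finite label alphabet, a finite set $W\subset F(S)$ containing $1$, and a rational cost table. A *system* is a finite nonempty set $\Omega$ with an action of $F(S)$ and a label on each point. The cost of $x\in\Omega$ is read from the table, given the labels of the points $xw$ and the bits $[xw=x]$ for $w\in W$. The infimum of the average cost over all systems is $\operatorname{val}(\Phi)$.

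**Theorem 1 (Spectral Embedding Representational Power).** *From any local problem $\Phi$ one can compute a monic rational polynomial $p$ of even degree such that*
$$\alpha(p)=\operatorname{val}(\Phi).$$
*Moreover, the average cost of every system equals $z_p(G)$ for some graph $G$ with all degrees in $\{2,3\}$.*

**Remarks:** The proof writes labels as lengths of long induced paths. Most of the work goes into showing that a graph outside this format cannot do better. Theorem 1 uses no undecidability result. The remaining theorems combine it with the following one.

**Fact (Undecidability of Subgroup Tests [5, 6]).** *From a Turing machine one can compute a finite set $S$, a finite set $W\subset F(S)$, a family $\mathcal D$ of subsets of $W$ and a rational $\delta>0$ with the following property. Say that a point $x$ passes if $\{w\in W:xw=x\}\in\mathcal D$. If the machine halts, then all points pass in some action of $F(S)$ on a finite nonempty set. Otherwise, at least a $\delta$ fraction of the points fail in every such action.*

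This combines the reduction from tailored games to subgroup tests in [5] with the main theorem of [6]. Their tests draw a random challenge from a finite list. We have taken the conjunction of the challenges of positive probability, which preserves both conclusions.

**Theorem 2 (Undecidability of Spectral Inequalities).** *No algorithm decides, given $p\in\mathbb Z[x]$, whether $\operatorname{tr}p(M)\ge0$ for all graphs. This remains true under the promise that either $z_p\ge1$ on all graphs or $z_p\le-1$ on some subcubic graph.*

**Remarks:** For $M=A$ these are linear inequalities among the number of vertices and the numbers of closed walks of each length. No products of counts and no other subgraph patterns are needed.

**Theorem 3 (A Fixed Filter with Uncomputable Range).** *There is a polynomial $p_\star\in\mathbb Z[x]$, bounded below on $\mathbb R$, such that $\alpha(p_\star)$ is not a computable real number. An oracle for its rational approximations decides the halting problem. The infimum is the same over subcubic graphs.*

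**Remarks:** Theorem 3 does not follow formally from Theorem 2, where the degree of $p$ grows with the input. The proof places the tests for all machines inside one local problem, each at its own density.

### 3.3 Graph Decoder

Write $z=z_{p_\star}$. Let $s(\varepsilon)$ be the least integer such that, for every subcubic graph $G$, some graph $G'$ with at most $s(\varepsilon)$ vertices has $|z(G)-z(G')|\le\varepsilon$. It is finite because $z$ is bounded on subcubic graphs.

**Theorem 4 (No Computably Bounded Decoder).** *The function $k\mapsto s(1/k)$ has no computable upper bound. Moreover, no algorithm that is given rationals $\zeta$ and $\varepsilon>0$ always halts, accepts when some graph has $|z(G)-\zeta|\le\varepsilon$, and rejects when no graph has $|z(G)-\zeta|\le2\varepsilon$.*

**Remarks:** The first statement concerns the size of the output, so it applies to decoders of any computational power. It passes to every embedding from which $z$ is obtained by a Lipschitz map, such as the vector of the first $\deg p_\star$ spectral moments.

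For a random rooted graph $(G,o)$ of bounded degree, possibly infinite, the *expected spectral measure* $\nu$ is defined by $\int x^j\,d\nu=\mathbb E\,(M^j)_{oo}$.

**Theorem 5 (A Spectrum That No Finite Graphs Approximate).** *There are a unimodular random subcubic graph with expected spectral measure $\nu$, an integer $h$ and an $\eta>0$ such that every finite graph satisfies*
$$\max_{j\le h}\Big|\frac1N\operatorname{tr}M^j-\int x^j\,d\nu\Big|\ge\eta.$$
*In particular, $\nu$ is not a weak limit of eigenvalue distributions of finite graphs of uniformly bounded degree.*

## 4 Ablation Studies and Discussion

**What happens without the Gaussian features?**

Decoding then needs only $O(1/\varepsilon)$ vertices. This is essentially known (compare [4, 13]), and we recall the argument. Consider a $T$-layer message passing network with constant initial features and mean pooling, on graphs of bounded degree. Its output is linear in the normalized histogram of depth-$T$ WL colors.

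For any depth-$(T-1)$ colors $a,b$, the number of edge ends leading from $a$ to $b$ equals the number leading from $b$ to $a$. These linear equations cut out a rational polytope of histograms. Each rational point is realized by clearing denominators, matching edge ends and passing to a simple finite cover. Disjoint unions of graphs realizing the vertices of the polytope then approximate every histogram within $\varepsilon$ on $O(1/\varepsilon)$ vertices.

**What happens without normalization?**

If the decoder is told $N$, decoding is a finite search. Our results concern embeddings that compare graphs across sizes. They show that the precision of such an embedding gives no effective control over the size of graph needed to realize it.

**How far do the results extend?**

The degree of $p_\star$ is very large, and we make no claim about filters learned in practice. The proof uses vertices of degrees 2 and 3, and it uses the fact that $M$ determines the number of edges. The corresponding questions for simple regular graphs and for the normalized Laplacian are not settled here.

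## 5 Conclusions

The eigenvalue distribution of a graph can express every local optimization problem. As a result, the set of spectral moment vectors of finite graphs is uncomputable in some fixed dimension. One Gaussian channel and one fixed polynomial filter already give a universal embedding that cannot be decoded within any computable size bound.

## References

[1] R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

[2] D. Aldous, R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 2007.

[3] H. Bass. The Ihara–Selberg zeta function of a tree lattice. *Internat. J. Math.*, 1992.

[4] C. Bordenave, P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 2015.

[5] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

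[6] L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[7] E. Csóka. An undecidability result on limits of sparse graphs. *Electron. J. Combin.*, 2012.

[8] K. Dong, A. Benson, D. Bindel. Network density of states. *KDD*, 2019.

[9] B. Gutkin, U. Smilansky. Can one hear the shape of a graph? *J. Phys. A*, 2001.

[10] V. Harangi. On the density of triangles and squares in regular finite and unimodular random graphs. *Combinatorica*, 2013.

[11] H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 2011.

[12] M. Hochman, T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Ann. of Math.*, 2010.

[13] S. Kiefer, P. Schweitzer, E. Selman. Graphs identified by logics with counting. arXiv:1503.08792.

[14] T. Kottos, U. Smilansky. Periodic orbit theory and spectral statistics for quantum graphs. *Ann. Physics*, 1999.

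[15] L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

[16] C. Lyons, G. Terlov, Z. Vidnyánszky. The ineffectiveness of the regularity lemma for bounded degree graphs. Preprint, 2025.

[17] M. Otto. *Bounded Variable Logics and Counting*. Springer, 1997.

[18] R. Robinson. Undecidability and nonperiodicity for tilings of the plane. *Invent. Math.*, 1971.

[19] H. Stark, A. Terras. Zeta functions of finite graphs and coverings. *Adv. Math.*, 1996.

[20] A. Tsitsulin, D. Mottin, P. Karras, A. Bronstein, E. Müller. NetLSD: Hearing the shape of a graph. *KDD*, 2018.

[21] S. Verma, Z.-L. Zhang. Learning universal graph neural network embeddings with aid of transfer learning. arXiv:1909.10086.

[22] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047.

# Appendix

## A Proof of Theorem 1

Put $\alpha=\operatorname{val}(\Phi)$. In the Laplacian case we work with $M=2I-L$. This substitution preserves monic polynomials of even degree.

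A *spectral statistic* is a function $G\mapsto\operatorname{tr}q(M)$ with $q\in\mathbb Q[x]$, and its degree is $\deg q$. For an action on $\Omega$, let $\operatorname{fix}(w)$ be the number of fixed points of $w$. A *fixed-point statistic* is a rational linear combination of these numbers. The *size* of a graph or action is $N$ or $|\Omega|$.

An *edit* of a graph inserts or deletes an edge or an isolated vertex. An edit of an action inserts or deletes a point, or changes one value of a generator. Repairs below may produce the empty structure. All implicit constants in this section are computable from $\Phi$.

We say that $P$ *repairs* a class $\mathcal A$ to a class $\mathcal A'$ if $P\ge0$ on $\mathcal A$ and every $G\in\mathcal A$ is within $O(P(G))$ edits of a member of $\mathcal A'$.

**Lemma 1 (Exact Penalty).** *Consider spectral statistics on subcubic graphs, or fixed-point statistics on actions. If $F\ge\alpha\cdot\mathrm{size}$ on $\mathcal A'$ and $P$ repairs $\mathcal A$ to $\mathcal A'$, then $F+\lambda P\ge\alpha\cdot\mathrm{size}$ on $\mathcal A$ for a computable $\lambda$.*

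**Proof:** $F$ is a sum over points of bounded terms, each depending on a ball of bounded size. Also $|\alpha|$ is bounded by the cost table. So $F-\alpha\cdot\mathrm{size}$ changes by $O(P(G))$ under the repair. ∎

**Proof Part I:** We first remove the labels.

**Lemma 2 (Reduction to Fixed Points).** *One can compute a finite set $S'$ and a fixed-point statistic $F_0$ such that $F_0\ge\alpha|\Omega|$ for all finite actions of $F(S')$. The average cost of every system equals $F_0/|\Omega|$ for some such action.*

**Proof:** Write labels as bit strings, letting unused strings stand for a fixed label. Add a bit $U_w$ for each $w\in W$. Let $S'$ consist of $S$, a generator $\iota$, and a generator $\sigma_i$ for each bit.

Call an action *signed* if $\iota$ is a fixed-point-free involution commuting with all generators. Call it *diagonal* if, in addition, each $\sigma_i$ preserves each $\iota$-pair. A diagonal action defines a system on the set $\Omega_0$ of pairs, where bit $i$ of a pair is 1 when $\sigma_i$ swaps its two points.

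For $x\in\Omega_0$, let $\epsilon_w(x)$ be $1$ if $w$ fixes both points of $x$, $-1$ if it swaps them, and $0$ otherwise. Then

$$2\sum_x\epsilon_w(x)=\operatorname{fix}(w)-\operatorname{fix}(w\iota),\qquad 2\sum_x|\epsilon_w(x)|=\operatorname{fix}(w)+\operatorname{fix}(w\iota).$$

If $d$ is a product of conjugates $v\sigma_iv^{-1}$, then $\epsilon_d(x)$ is the $\pm1$ parity of the corresponding bits at the points $xv$, and $\epsilon_{dw}=\epsilon_d\epsilon_w$. Parities span all functions of these bits. So for every rational-valued function $\psi$ of the bits at the points $xv$, $v\in W$, both $\sum_x\psi$ and $\sum_x\psi\epsilon_w$ are fixed-point statistics on diagonal actions.

Let $\tilde\varphi(x)$ be the cost of $x$ computed with $U_w(x)$ in place of $[xw=x]$. Put

$$F=2\sum_x\tilde\varphi(x)+\lambda\sum_{w\in W}\sum_x\big(|\epsilon_w(x)|+U_w(x)-2U_w(x)\epsilon_w(x)\big).$$

Each bracket is nonnegative, and it is at least 1 when $U_w(x)\ne[xw=x]$. Hence $F\ge\alpha|\Omega|$ on diagonal actions for large $\lambda$. Conversely, a system on $\Omega_0$ gives a diagonal action on $\Omega_0\times\{\pm1\}$, with $S$ acting on the first coordinate and the bits $U_w$ set correctly. There all brackets vanish, and $F/|\Omega|$ is the average cost.

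On signed actions, $\sum_i(|\Omega|-\operatorname{fix}(\sigma_i)-\operatorname{fix}(\sigma_i\iota))$ counts points moved out of their pair. It repairs signed actions to diagonal ones: reset $\sigma_i$ to the identity on those pairs.

Finally,

$$P=\operatorname{fix}(\iota)+\big(|\Omega|-\operatorname{fix}(\iota^2)\big)+\sum_{g\in S'}\big(|\Omega|-\operatorname{fix}(g\iota g^{-1}\iota^{-1})\big)$$

repairs all actions to signed ones. With $O(P)$ edits, make $\iota$ a fixed-point-free involution. Each other generator then maps all but $O(P)$ pairs onto pairs, and we redefine it on the rest.

Both penalties vanish on diagonal actions, so two applications of Lemma 1 give $F_0$. ∎

**Proof Part II:** We next encode actions as graphs.

Let $\Sigma=S'\cup S'^{-1}\cup\{1\}$, and let $q\ge3$ bound the lengths of the words in $F_0$. The *base graph* $B$ has $q$ *blocks*, indexed cyclically. Block $i$ is a cycle on the vertices $\mathrm{in}_{i,g}$ and $\mathrm{out}_{i,g}$, $g\in\Sigma$. The *link* $(i,g)$ joins $\mathrm{out}_{i,g}$ to $\mathrm{in}_{i+1,g}$. The graph $B$ is simple, connected, cubic and triangle-free. For $w\in\Sigma^q$, fix a cycle $\gamma_w$ that uses the links $(i,w_i)$ and one arc of each block.

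Number the edges of $B$ as $1,\dots,c$ and call them *colors*. Put

$$m_0=|V(B)|\ge6,\qquad \omega=100m_0,\qquad t_i=t+\omega(m_0+1)^i,\qquad \mathcal T=\{t_1,\dots,t_c\},\qquad K=t_c.$$

Here $t$ is a multiple of $\omega$, chosen so large that

$$h:=m_0K+2m_0+2<(m_0+1)t.\tag{1}$$

The number $h$ is even, and (1) gives $K<7t/6-2$.

An action on $\Omega$ defines a cover of $B$ with vertex set $V(B)\times\Omega$. Block edges preserve the second coordinate, and the link $(i,g)$ applies $g$ to it. Replace every edge of color $i$ by a path of length $t_i$. We call the result an *encoded graph*. It has $N=\kappa|\Omega|$ vertices for a constant $\kappa$, and its degrees lie in $\{2,3\}$.

**Proof Part III:** We now expand the spectrum over closed walks.

Let $G$ have all degrees in $\{2,3\}$. Its $n_3$ vertices of degree 3 are *branch vertices*. A component without a branch vertex is a *pure cycle*. The remaining edges split into *segments*, which are paths between branch vertices (possibly equal) with all interior vertices of degree 2. The segments are the edges of a cubic multigraph, the *skeleton*. We write $\ell(e)$ for the length of a segment.

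A *closed skeleton walk* is a sequence $(e_1,\dots,e_m)$ of oriented segments, each ending where the next begins, cyclically. A *backtrack* is a cyclic index $i$ at which $e_{i+1}$ is the reverse $\bar e_i$ of $e_i$.

Put $Q=D-2I$. Then $M=A-\theta Q$, with $\theta=0$ in the adjacency case and $\theta=1$ in the Laplacian case. Define the power series

$$\rho=\frac{x^2-\theta x}{1-x^2},\qquad\tau=\frac{\rho}{1-\rho}.$$

Both have order $a=2-\theta$, and $(1+\tau)/\tau=1/\rho$. Explicitly,

$$(\tau^{-1},\rho^{-1})=\begin{cases}(x^{-2}-2,\ x^{-2}-1),&\theta=0,\\ (-x^{-1}-2,\ -x^{-1}-1),&\theta=1.\end{cases}\tag{2}$$

Put

$$Y=-\log\det(I-xM+x^2I)-\tfrac{n_3}{2}\log(1-x^2)+n_3\log(1-\rho).$$

We have $n_3=\operatorname{tr}A^2-2N$, and $n_3=-\operatorname{tr}M$ when $\theta=1$. So each coefficient $[x^j]Y$ is a spectral statistic. For $j\ge3$ it has degree $j$ and leading coefficient $1/j$.

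**Lemma 3 (Trace Formula).** *With $b$ denoting the number of backtracks of a closed skeleton walk,*

$$Y=-2\sum_{C\text{ pure}}\log(1-x^{|C|})+\sum_{m\ge1}\frac1m\sum_{(e_1,\dots,e_m)}x^{\ell(e_1)+\dots+\ell(e_m)}\,\tau^b(1+\tau)^{m-b}.$$

**Proof:** Let $\Delta=I-xA+x^2(D-I)$, and let $A_k$ be the matrix counting non-backtracking walks of length $k$. The Ihara–Bass identities [3, 19] state that

$$\Delta^{-1}=\frac1{1-x^2}\sum_{k\ge0}A_kx^k,\qquad\det\Delta=(1-x^2)^{N-|E|}\prod_\gamma(1-x^{|\gamma|}).$$

The product is over primitive, cyclically non-backtracking, oriented closed walks, up to rotation.

Let $R$ be the restriction of $\sum_{k\ge1}A_kx^k$ to the branch vertices. We have $I-xM+x^2I=\Delta-(x^2-\theta x)Q$, and $Q$ is the projection onto those vertices. Hence

$$\det(I-xM+x^2I)=\det\Delta\cdot\det\big(I-\rho(I+R)\big)=\det\Delta\cdot(1-\rho)^{n_3}\det(I-\tau R).$$

Index matrices by oriented segments. Let $\Lambda=\operatorname{diag}(x^{\ell(e)})$ and let $J$ be reversal. Let $H_+$ and $H_-$ be the incidence matrices of oriented segments with their heads and tails, and put $\Gamma=H_+H_-^{\mathsf T}$. A non-backtracking walk crosses each segment it enters, so

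$$\prod_\gamma(1-x^{|\gamma|})=\det\big(I-\Lambda(\Gamma-J)\big)\prod_{C\text{ pure}}(1-x^{|C|})^2,\qquad R=H_-^{\mathsf T}\big(I-\Lambda(\Gamma-J)\big)^{-1}\Lambda H_+.$$

The identity $\det(I-UV)=\det(I-VU)$ gives

$$\det\big(I-\Lambda(\Gamma-J)\big)\det(I-\tau R)=\det\big(I-\Lambda((1+\tau)\Gamma-J)\big).$$

The matrix $(1+\tau)\Gamma-J$ has entry $\tau$ at a backtrack and $1+\tau$ at every other continuation. Now use $|E|-N=n_3/2$ and expand $-\log\det$ in traces. ∎

**Proof Part IV:** We repair subcubic graphs to encoded graphs in five steps. Every penalty is a spectral statistic of degree less than $h$, and every penalty vanishes on encoded graphs.

*Step 1: degrees.* Let $c_4$ be the number of 4-cycles. According to the choice of $M$, let $P_0$ be

$$\operatorname{tr}(L^2-6L+6I)=\sum_v(d_v-2)(d_v-3)$$

or

$$\operatorname{tr}(A^4-9A^2+12I)=2\sum_v(d_v-2)(d_v-3)+8c_4.$$

These identities hold for all graphs. The statistic $P_0$ repairs subcubic graphs to graphs with degrees in $\{2,3\}$: delete isolated vertices, and join each leaf to a new cycle.

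*Step 2: short segments and cycles.* Let $\mathcal A_j$ consist of the graphs with degrees in $\{2,3\}$ in which every cycle has length at least $j$ and every segment has $2\ell+2a\ge j$. Step 1 ends in $\mathcal A_3$. We claim that on $\mathcal A_j$,

$$[x^j]Y=2\,\#\{\text{cycles of length }j\}+\#\{\text{segments with }2\ell+2a=j\}.$$

The term of a walk in Lemma 3 has order $\sum\ell(e_i)+ab$. If the support of the walk contains a cycle, this is at least $j$, with equality only for one traversal of a $j$-cycle. Otherwise the support is a tree, each of its segments is used at least twice, and $b\ge2$. The order is again at least $j$, with equality only for a walk $(e,\bar e)$ with $2\ell(e)+2a=j$. This proves the claim.

Subdividing one edge of each counted object shows that $[x^j]Y$ repairs $\mathcal A_j$ to $\mathcal A_{j+1}$. We continue up to $\mathcal B_1=\mathcal A_{2t+2a}$. In this class segments have length at least $t$, and cycles have length greater than $2t$.

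*Step 3: permitted lengths.* Let $\mathcal B_2$ consist of the graphs with degrees in $\{2,3\}$, no pure cycle, a simple skeleton, and all segment lengths in $\mathcal T$.

On $\mathcal B_1$, walks with three or more segments have order at least $3t$. So do walks that use two loops or one loop twice. Write $i(C)$ for the number of branch vertices on a cycle $C$. Lemma 3 gives

$$\tau^{-2}Y\equiv\sum_{\text{segments}}x^{2\ell}+2\sum_{C:\ i(C)\le2}x^{|C|}\,\tau^{-(2-i(C))}\rho^{-i(C)}\pmod{x^{3t-2a}}.\tag{3}$$

The cycles in (3) are the pure cycles, the loops and the pairs of parallel segments.

Put $y_k=[x^k]\tau^{-2}Y$ and $g(k)=\min\{\operatorname{dist}(k,\mathcal T),10\}$. Define

$$P_1=|E|-\tfrac32Kn_3+\sum_{k=0}^K(K-k)y_{2k},\qquad P_2=\sum_{k=0}^Kg(k)y_{2k},\qquad P_3=\sum_{\substack{0\le k\le2K\\k\equiv-2a\ (\mathrm{mod}\ \omega)}}y_k.$$

Since $2K<3t-2a$, formula (3) applies to all these coefficients. There are $3n_3/2$ segments, so all three statistics vanish on $\mathcal B_2$.

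We measure three kinds of defect:

- $D_1$ is the number of edges in pure cycles plus $\sum_e(\ell(e)-K)_+$.
- $D_2$ is the number of segments with $\ell\le K$ and $\ell\notin\mathcal T$.
- $D_3$ is the number of parallel pairs with both lengths in $\mathcal T$.

Every loop has $\ell-K\ge4$, and every segment lies in at most two parallel pairs. We claim that

$$P_1\ge\tfrac12D_1,\qquad P_2\ge\tfrac12D_2-O(D_1),\qquad P_3\ge2D_3-O(D_1+D_2).\tag{4}$$

Each pair counted by $D_3$ contributes exactly 2 to $P_3$, and a segment with length in $\mathcal T$ contributes nothing. There are $O(D_1+D_2)$ other terms in (3). This proves the third bound.

Without the cycle terms in (3), we would have $P_1=D_1$ and $P_2=\sum_{\ell(e)\le K}g(\ell(e))\ge D_2$. When $\theta=1$, all cycle terms have nonnegative coefficients by (2), so (4) follows.

Now let $\theta=0$. Odd cycles do not affect $P_1$ or $P_2$. A cycle of length $2m$ adds to $(y_{2m-4},y_{2m-2},y_{2m})$ the vector

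$$2(1,-4,4),\qquad2(1,-3,2),\qquad2(1,-2,1)\qquad\text{for }i(C)=0,1,2.$$

Against the weights $(K-k)_+$, these contribute at least $-4$, $-2$ and $0$. A pure cycle contributes at least 8 to $D_1$, and a loop at least 4. This proves the first bound.

For $P_2$, the pure cycles, the loops and the pairs containing a segment longer than $K$ contribute $O(D_1)$ in absolute value. A remaining pair, with $\ell+\ell'=2m$, contributes $2(g(m-2)-2g(m-1)+g(m))$. This is negative only if $\operatorname{dist}(m-1,\mathcal T)=10$, and it then equals $-2$. In that case $\ell+\ell'$ is $22$ or $-18$ modulo $\omega$. Since $\mathcal T\subset\omega\mathbb Z$, it follows that $g(\ell)+g(\ell')\ge10$. The negative contributions therefore total at most $\frac25\sum_{\ell(e)\le K}g(\ell(e))$ in absolute value. This proves (4).

Choose $\lambda_2$ and then $\lambda_1$ so that $\lambda_1P_1+\lambda_2P_2+P_3\ge D_1+D_2+D_3$. This statistic repairs $\mathcal B_1$ to $\mathcal B_2$. Delete all pure cycles, all segments with length outside $\mathcal T$ and all parallel pairs. In the skeleton, join each freed edge end to the degree-2 vertex of a new copy of $K_4$ with one edge subdivided. Give the new segments length $t_1$.

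*Step 4: covers.* On $\mathcal B_2$, give color $i$ to the segments of length $t_i$. The *type* of a closed skeleton walk is $(\mu,b)$, where $\mu$ is its multiset of colors and $b$ its number of backtracks. Let $n_{\mu,b}$ count the walks of that type. By Lemma 3,

$$Y\equiv\sum_{1\le|\mu|\le m_0}\ \sum_{b=0}^{|\mu|}\frac{n_{\mu,b}}{|\mu|}\,x^{\sum_i\mu_it_i}\,\tau^b(1+\tau)^{|\mu|-b}\pmod{x^{(m_0+1)t}}.$$

The number $\sum_i\mu_it_i$ is a multiple of $\omega$. It determines $|\mu|$ by (1), and then $\mu$ by expansion in base $m_0+1$. Since $ab\le2m_0<\omega$, the series attached to different types have different orders, all at most $h-2$. Triangular elimination has two consequences on $\mathcal B_2$:

- **(a)** Each $n_{\mu,b}$ with $|\mu|\le m_0$ equals a spectral statistic of degree at most $h-2$.
- **(b)** The coefficient $[x^h]Y$ is a linear combination of these counts. So some monic rational polynomial $p_0$ of degree $h$ has $\operatorname{tr}p_0(M)=0$ throughout $\mathcal B_2$.

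Let $\mathcal B_3\subset\mathcal B_2$ consist of the graphs whose skeleton is a color-preserving cover of $B$. Let $P$ be the sum of $n_{\mu,b}$ over the types with $|\mu|\le6$ that do not occur in $B$. Covering maps preserve types, so $P=0$ on $\mathcal B_3$. We show that $P$ repairs $\mathcal B_2$ to $\mathcal B_3$.

Walking out and back along two adjacent edges of colors $i,j$ gives the type $(\{i,i,j,j\},2)$. It occurs in $B$ only if $i$ and $j$ are distinct and adjacent. As $B$ is triangle-free, all but $O(P)$ skeleton vertices therefore see exactly the three colors at some vertex $u$ of $B$. Assign each such vertex to the corresponding $u$.

Suppose both ends of an edge of color $i$ are assigned to the same $u$, and let $j$ be another color at $u$. The skeleton then has a non-backtracking walk colored $j,i,j$. Going out and back gives the type $(\{i,i,j,j,j,j\},2)$. In $B$, every closed walk with these colors has four backtracks. So there are only $O(P)$ such edges.

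Delete the unassigned vertices and these edges. For every edge $uv$ of $B$, the remaining edges of that color match all but $O(P)$ of the vertices assigned to $u$ and to $v$. Since $B$ is connected, the classes differ in size by $O(P)$. Pad them to equal size and complete the matchings.

*Step 5: actions.* On $\mathcal B_3$, the degree of the cover is $n=N/\kappa$. For a cycle $\gamma$ of $B$, let $\operatorname{fix}(\gamma)$ be the number of fixed points of its monodromy. A closed walk using each color of $\gamma$ exactly once, and no other color, projects to a traversal of $\gamma$. So $n_{E(\gamma),0}=2|\gamma|\operatorname{fix}(\gamma)$, and $\operatorname{fix}(\gamma)$ is spectral by (a).

Let $P$ be the sum of $n-\operatorname{fix}(\gamma)$ over the blocks and over the cycles $\gamma_w$ with $w$ trivial in $F(S')$. It vanishes on encoded graphs. We show that it repairs $\mathcal B_3$ to encoded graphs.

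With $O(P)$ edits, make the monodromy of each block trivial. Each link $(i,g)$ then defines a bijection $f_{i,g}$ from the copies of block $i$ to the copies of block $i+1$. Identify these sets using $f_{1,1},\dots,f_{q-1,1}$, and write $\approx$ for agreement outside $O(P)$ points.

The word $1\cdots1$ gives $f_{q,1}\approx\mathrm{id}$. The word with $g$ in position $i$, $g^{-1}$ in position $j\ne i$ and $1$ elsewhere gives $f_{i,g}\approx f_{j,g^{-1}}^{-1}$. Since $q\ge3$, it follows that $f_{i,s}\approx f_{1,s}$ and $f_{i,s^{-1}}\approx f_{1,s}^{-1}$ for all $i$ and all $s\in S'$. So the graph is within $O(P)$ edits of the encoding of the action $s\mapsto f_{1,s}$.

**Proof Part V:** We assemble the polynomial and remove the degree bound.

On encoded graphs, $\operatorname{fix}(\gamma_w)=\operatorname{fix}(w)$. So some spectral statistic of degree at most $h-2$ equals $\kappa F_0$ there. Add $\operatorname{tr}p_0(M)$ from (b). By Lemma 2, the sum is at least $\alpha N$ on encoded graphs.

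Apply Lemma 1 to Steps 5, 4, 3, 2 and 1, in that order. We obtain a monic polynomial $p_1$ of even degree $h$ such that $\operatorname{tr}p_1(M)\ge\alpha N$ on all subcubic graphs and $\operatorname{tr}p_1(M)=\kappa F_0$ on encoded graphs.

Now let $G$ be any graph. Obtain $G'$ by deleting every edge that meets a vertex of degree at least 4. Since $d\le2(d-2)(d-3)$ for $d\ge4$, the matrix $M_G-M_{G'}$ has rank $O(P_0(G))$. By interlacing, the two eigenvalue counting functions differ everywhere by at most this rank.

Put $\tilde p=\min\{p_1,\max_{[-6,6]}p_1\}$. This function is continuous and has bounded variation on $\mathbb R$. It is at most $p_1$, and it equals $p_1$ on the spectrum of $M_{G'}$. Integration by parts gives

$$\operatorname{tr}p_1(M_G)\ge\operatorname{tr}\tilde p(M_G)\ge\operatorname{tr}p_1(M_{G'})-O(P_0(G))\ge\alpha N-O(P_0(G)).$$

Adding a large multiple of $P_0$ gives a monic $p$ of degree $h$ with $z_p\ge\alpha$ on all graphs. On encoded graphs $z_p=F_0/|\Omega|$, and by Lemma 2 this takes the average cost of every system. This completes the proof of Theorem 1. ∎

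## B Proof of Theorem 2

Given a machine, compute its subgroup test. Let $\Phi$ charge 1 at each failing point and 0 elsewhere, and take $p$ from Theorem 1. If the machine halts, some subcubic graph has $z_p=0$. Otherwise $z_p\ge\delta$ on all graphs. Clearing the denominators of $2p/\delta-1$ gives the required instance. ∎

## C Proof of Theorem 3

Let $H$ be the set of indices $e\ge1$ of halting machines. Let $(S_e,W_e,\mathcal D_e,\delta_e)$ be the test of machine $e$. By adding words that the test ignores, we may assume that $W_e$ contains $S_e$ and is closed under prefixes.

We construct one local problem $\Phi$ and a computable sequence $m_e$, with $m_{e+1}\ge m_e+2$, such that

$$\operatorname{val}(\Phi)=-\sum_{e\in H}2^{-m_e-3}.\tag{5}$$

The terms after index $e$ sum to at most $\frac13 2^{-m_e-3}$. So approximations of (5) decide membership in $H$ one index at a time. Theorem 3 then follows from Theorem 1 by clearing denominators.

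**Proof Part I:** We define the local problem.

Let $U$ be a deterministic machine with a one-way infinite tape, started on blank input. Each position $j$ also carries a read-only bit $\beta_j$. The machine runs forever, in stages $e=1,2,\dots$. In stage $e$ it does the following.

1. It computes test $e$ and assigns a position $j(w)$, never assigned before, to each $w\in W_e$.
2. For each triple $(v,s,vs)$ with $s\in S_e$ and $v,vs\in W_e$, it places marks $1,2,3$ at $j(v),j(s),j(vs)$. It then erases them.
3. It records as its *verdict* whether $\{w:\beta_{j(w)}=1\}\in\mathcal D_e$. It then enters a state TEST for one step, at time $n_e-1$.
4. It waits, and enters a state PAY for one step at time $m_e-1$, where $m_e-n_e\ge n_e^2+\log_2(1/\delta_e)$.

In step 3 it compares the bits with each member of $\mathcal D_e$ in turn. The bits need only affect two flags in the finite control, and not the tape or the head movement. Thus the marks and the times $n_1<m_1<n_2<\cdots$ do not depend on the bits. In step 4 the machine finds $n_e$ by simulating itself, as the recursion theorem allows.

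The problem $\Phi$ has generators $r,u,\sigma,\pi_1,\pi_2,\pi_3,c_1,c_2,b$. The intended systems consist of square space-time diagrams of $U$, with $r$ moving right and $u$ moving forward in time. Each square plays the role of one point in a subgroup test.

A label holds three flags (*row*, *col*, *diag*), one cell of a space-time diagram, three bits (*active*, *test*, *pay*) and an index in $\{1,2\}$. A point with all three flags is an *origin*. The *height* of an origin $o$ is the least $n\ge1$ such that $ou^n$ is an origin. The rules at a point $x$ are as follows.

- **(R1) Grid.** We have $xru=xur$. The flags *row*, *col* and *diag* are preserved by $r$, $u$ and $ru$ respectively. Any two flags imply the third.
- **(R2) Computation.** A point with *row* is blank, and it carries the head in its initial state exactly when it is an origin. Unless $xu$ has *row*, its cell follows from those at $xr^{-1},x,xr$ by the transition rule of $U$. For this purpose the tape is cut to the left of each point with *col*, and the read-only bit at $x$ is $[x\sigma=x]$.
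- **(R3) Status.** The bits *active*, *test* and *pay* are copied to $xr$ unless it has *col*, and to $xu$ unless it has *row*. If $x$ carries the head and $xu$ has *row*, then *test* and *pay* record whether the state is TEST or PAY. If such a point has both *active* and *test*, the verdict is positive.
- **(R4) Permutations.** We have $x\sigma u=xu\sigma$, $x\pi_ir=xr\pi_i$ and $x\pi_1\pi_2=x\pi_3$. The generators $\sigma$ and $\pi_i$ preserve the three flags and *active*. If $x$ has mark $i$, then $x\pi_i=x\sigma$.
- **(R5) Children.** Suppose $x$ has *col* and is not an origin, and let $i\in\{1,2\}$. Then $xc_i$ is an origin exactly when $xu^{-1}$ is. In that case $xc_i$ has index $i$, and it is active if $x$ is active and lacks *test*. If $xu$ is an origin, so is $xc_iu$. Otherwise $xc_iu=xuc_i$.
- **(R6) Density.** If $x$ is an origin of height 1, then none of $xb,\dots,xb^{15}$ is an origin of height 1.

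Call $x$ *faulty* if a rule fails within distance 3 of it. Call it *rewarded* if it is an origin with *active* and *pay*. Its cost is $\lambda[x\text{ faulty}]-[x\text{ rewarded}]$, for a constant $\lambda$ chosen below.

**Proof Part II:** We show that the value is at most the right side of (5).

Fix $T$, and let $H_T=\{e\in H:m_e\le T\}$. For each $e\in H_T$, take an action in which all points pass. Let $Z$ be a common multiple of their sizes.

For each $n\le T$, take $2^{T-n}Z$ tori of side $n$. Put *row* on row 0, *col* on column 0 and *diag* on the diagonal. Give each torus of side $n\ge2$ two children of side $n-1$. The map $c_i$ sends cells $1,\dots,n-1$ of its column 0 to column 0 of child $i$. Extend the $c_i$ to permutations. Make a torus active when its side lies in $[n_e,m_e]$ for some $e\in H_T$.

For $e\in H_T$, identify the tori of side $n_e$ with the points of disjoint copies of the passing action. On column $j(w)$, for $w\in W_e$, let $\sigma$ permute these tori by $w$ and preserve coordinates. On a row where a triple of stage $e$ is being processed, let $\pi_1,\pi_2,\pi_3$ permute them by its three words. Elsewhere these generators are the identity. Fill each torus with the run of $U$ on its own bits.

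Since $\sum_nn^22^{-n}=6$, we have used at most $6\cdot2^TZ$ points. Pad to $2^{T+3}Z$ points with blank, unflagged points fixed by the generators defined so far. Let $b$ consist of 16-cycles, each containing one origin of height 1.

All rules hold, and the fraction of rewarded points is $\sum_{e\in H_T}2^{-m_e-3}$. Now let $T\to\infty$.

**Proof Part III:** We show that no system does better.

Consider a system on $\Omega$ with $f$ faulty points. The *sheet* of an origin $o$ of height $n$ contains the points $ou^k$ for $0\le k<n$. If all of these have *col*, it also contains the $r$-run from each of them up to, but excluding, the next point with *col*.

Since $r$ and $u$ are permutations, a point lies in at most two sheets. Call an origin *broken* if its sheet contains a faulty point, and *intact* otherwise. At most $2f$ origins are broken.

Let $o$ be intact. By (R1), $u$ maps each run onto the next, so the runs have a common length $n'$. Only the bottom run has *row*. The point $o(ru)^{\min(n,n')}$ has *diag* and one other flag, hence all three, which forces $n=n'$. So the sheet is an $n\times n$ square. By (R2) and (R4), it displays the first $n$ configurations of $U$ with bits $\beta_j=[or^j\sigma=or^j]$.

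Let $I_n$, $I_n'$ and $B_n$ count the origins of height $n$ that are intact, intact and active, and broken, respectively.

**Lemma 4 (Soundness at a Test Level).** *If $e\notin H$, then $I'_{n_e}\le2^{Cn_e}f/\delta_e$ for an absolute constant $C$.*

**Proof:** Put $n=n_e$, and let $\mathcal O$ be the set of active origins of height $n$. For $w\in W_e$, define the permutation $\hat w=r^{j(w)}\sigma r^{-j(w)}$ of $\Omega$. Note that $j(w)<n$. Call $o\in\mathcal O$ *safe* if no faulty point lies within distance $100n$. At most $2^{Cn}f$ origins are unsafe. Fix a safe $o$. The rules hold at all points used below.

First, $o\hat w\in\mathcal O$. Write $j=j(w)$. The point $or^j\sigma$ has *row*, and $or^j\sigma u^j$ has *diag*. By (R1), $o\hat w$ has both flags, so it is an origin. The pattern of *row* flags along $u$ is preserved by $r$ and $\sigma$, so its height is $n$. Its sheet contains the active point $or^j\sigma$, so it is active.

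Next, consider a row $k$ carrying all three marks of a triple $(w_1,w_2,w_3)$ of stage $e$. Put $g_i=u^k\pi_iu^{-k}$ and $j=j(w_i)$. By (R1) and (R4),

$$o\hat w_i\,r^ju^k=or^ju^k\sigma=or^ju^k\pi_i=og_i\,r^ju^k.$$

So $o\hat w_i=og_i$. The same identities hold at the origin $o\hat w_1$, whose sheet carries the same marks. Therefore

$$o\hat w_1\hat w_2=og_1g_2=og_3=o\hat w_3.$$

The triple $(1,s,s)$ gives $o\hat1=o$. Now induct on the length of $w$, using the triple $(v,s,w)$ when $w=vs$ and the triple $(w,s,v)$ when $w=vs^{-1}$. This shows that reading $w$ from $o$ with the permutations $\hat s$, $s\in S_e$, stays inside $\mathcal O$ and ends at $o\hat w$.

Restrict each $\hat s$ to the points of $\mathcal O$ that it maps into $\mathcal O$, and extend it to a permutation of $\mathcal O$. In the resulting action, $w$ fixes a safe $o$ exactly when $\beta_{j(w)}=1$ in the sheet of $o$. By (R3), every safe origin passes. Since $e\notin H$, we conclude that $\delta_e|\mathcal O|\le2^{Cn}f$. ∎

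By (R5), an intact origin $o$ of height $n\ge2$ has two children $ouc_1$ and $ouc_2$. They are origins of height $n-1$. All children are distinct, because the $c_i$ are injective and each child records its index. Together with (R6), this gives

$$I_1\le\frac{|\Omega|}{16},\qquad2I_n\le I_{n-1}+B_{n-1}\quad(n\ge2),\qquad2I_n'\le I_{n-1}'+B_{n-1}\quad(n_e<n\le m_e).$$

Put $E_n=\sum_{k<n}2^{k-n}B_k$, so that $\sum_nE_n\le2f$. Iterating the inequalities yields

$$I'_{m_e}\le2^{-m_e-3}|\Omega|+E_{m_e}\qquad\text{and}\qquad I'_{m_e}\le2^{n_e-m_e}I'_{n_e}+E_{m_e}.$$

A rewarded origin is either broken or counted by some $I'_{m_e}$. Use the first bound for $e\in H$. For $e\notin H$, use the second bound, Lemma 4 and the waiting time in step 4. The number of rewarded points is then at most

$$|\Omega|\sum_{e\in H}2^{-m_e-3}+\Big(4+\sum_{n\ge1}2^{Cn-n^2}\Big)f.$$

Choose an integer $\lambda$ at least as large as the bracket. The average cost is then at least the right side of (5). This completes the proof of Theorem 3. ∎

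## D Proof of Theorem 4

Put $\alpha=\alpha(p_\star)$. Suppose $s(1/k)\le g(k)$ for a computable $g$. The minimum of $z$ over graphs with at most $g(k)$ vertices is computable from $k$. It lies in $[\alpha,\alpha+1/k]$, because subcubic graphs approach $\alpha$. This contradicts Theorem 3.

Suppose the algorithm in the second statement exists. Run it on the multiples of $\varepsilon$ in increasing order, starting below $\min p_\star$. It rejects every number smaller than $\alpha-2\varepsilon$, and it accepts some number at most $\alpha+2\varepsilon$. So the first accepted number is within $2\varepsilon$ of $\alpha$. This again contradicts Theorem 3. ∎

## E Proof of Theorem 5

We use the two-sided approximation argument of [5]. Put $h=\deg p_\star$ and $\alpha=\alpha(p_\star)$.

For $R>h$, consider the probability distributions on rooted subcubic balls of radius $R$ that satisfy the following condition. For every isomorphism type of the $(R-1)$-neighborhood of an oriented edge, the expected number of edges of that type leaving the root equals the expected number of the reversed type. Let $\beta_R$ be the minimum of $\mathbb E\,p_\star(M)_{oo}$ over these distributions.

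This is a finite rational linear program, so $\beta_R$ is computable from $R$. The sequence $\beta_R$ is nondecreasing. Every finite subcubic graph with a uniform root is feasible, so $\beta_R\le\alpha$. Enumerating graphs approximates $\alpha$ from above. Since $\alpha$ is not computable, the limit $\beta=\lim_R\beta_R$ is strictly smaller than $\alpha$.

The space of connected rooted subcubic graphs is compact, so a subsequence of the minimizers converges weakly. The limit satisfies the condition for every $R$. It is therefore involution invariant, which is equivalent to being unimodular [2]. Its expected spectral measure satisfies $\int p_\star\,d\nu=\beta$.

Every finite graph has $z_{p_\star}\ge\alpha$. Writing $p_\star=\sum_ja_jx^j$, the theorem follows with $\eta=(\alpha-\beta)/\sum_j|a_j|$. For graphs of uniformly bounded degree, weak convergence of eigenvalue distributions implies convergence of moments, which gives the last assertion. ∎
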